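# Testing pseudomonotonicity of black-box mappings requires superpolynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between two mappings of $\mathbb R^n$ is measured by the mean angle between their values under the standard Gaussian or Cauchy law. We consider randomized procedures that distinguish Lipschitz monotone mappings from Lipschitz mappings at distance at least $\varepsilon$ from every pseudomonotone mapping. Once $\min\{n,1/\varepsilon\}$ is large, every such procedure needs $\exp(\min\{n,1/\varepsilon\}^{c})$ evaluations, where $c>0$ is absolute. This holds even for adaptive procedures with two-sided error and unlimited computing power. We prove a similar bound for nonexpansiveness, and show that $(n/\varepsilon)^{O(n)}$ evaluations suffice to test pseudomonotonicity. In contrast, under the Cauchy law, simultaneous pseudomonotonicity of $T$ and $-T$ can be tested with $O(\varepsilon^{-4})$ evaluations in every dimension.

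**Mathematics Subject Classification (2020):** 47H05, 47H09, 47J20, 65C05, 68Q17.

**Keywords:** Pseudomonotone mapping, monotone mapping, Monte Carlo method, property testing, oracle complexity.

## 1. Introduction

Let $T:\mathbb R^n\to\mathbb R^n$ be a mapping. Following Karamardian [13], $T$ is called pseudomonotone if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$. This hypothesis underlies many convergence theorems for variational inequalities. Before applying one of them, a user has to decide whether it holds.

In [16], Shehu *et al.* supported the pseudomonotonicity of a planar mapping by a Monte Carlo computation. In their paper on split equality variational inequalities, Boikanyo and Zegeye [5, Remark 2.12] found a pair of points that violates the definition, and they questioned the method itself. However, the direction of that mapping needs correcting at only one point [5, Example 2.13]. No sampling method can be expected to notice such a defect. The substantial question raised by their remark is therefore the following.

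*Can a moderate number of evaluations certify, with high confidence, that a mapping is close to a pseudomonotone one?*

Several hardness results are known for exact recognition. Ahmadi *et al.* [1] proved that deciding pseudoconvexity of quartic polynomials is NP-hard. Related results concern monotone polynomial games [15] and the Minty condition [2]. These results do not address approximate verification from evaluations, which is the subject of property testing [9].

In that subject, the closest work known to us concerns convexity. Exponential-type lower bounds have been proved for testing convex sets from Gaussian samples [7], and for nonadaptive testing of convex functions on a grid [3]. For adaptive testing of convex sets under the Gaussian law, Chen *et al.* [6] obtained a polynomial lower bound against one-sided error. Lower bounds for monotonicity with respect to a partial order, such as [19], concern a different property. We know of no earlier superpolynomial lower bound for adaptive testing of monotone or pseudomonotone operators under the Gaussian law.

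We answer the question in the negative. Let $Q(n,\varepsilon)$ be the number of evaluations needed to test pseudomonotonicity to accuracy $\varepsilon$, as in Definition 2.2. Theorems 3.5 and 3.7 give absolute constants $c,C>0$ such that

$$\exp\big(\min\{n,1/\varepsilon\}^{c}\big)\le Q(n,\varepsilon)\le (n/\varepsilon)^{Cn}\qquad\text{whenever }\min\{n,1/\varepsilon\}\ge C. \tag{1.1}$$

Thus no test is polynomial in $n$ and $1/\varepsilon$. The cost is superpolynomial in $n$ already when $1/\varepsilon$ is a suitable power of $\log n$.

The proof of the lower bound has two parts. First, we hide pairs of violating vertices in a cube, in such a way that evaluations at arbitrary points do not find them. Second, we use a monotone mapping that degenerates along a twisted family of affine subspaces. On a typical subspace of this family, the conditional Gaussian law concentrates near the vertices of a box, so the hidden pairs acquire substantial mass.

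We also identify a property that sampling does verify. Bianchi *et al.* [4] showed that if $T$ and $-T$ are both pseudomonotone on $\mathbb R^n$, then $T$ is a skew affine mapping multiplied by a positive function. The corrected example in [5] is of this kind. Theorem 3.10 is a dimension-free stability version of their result under the Cauchy law.

## 2. Preliminaries

All mappings are Borel measurable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

The measure $\mu$ is either the standard Gaussian law or the standard Cauchy law on $\mathbb R^n$. The latter is the law of $x(p):=p'/p_0$, where $p=(p_0,p')$ is standard Gaussian in $\mathbb R\times\mathbb R^n$. Its density is proportional to $(1+|x|^2)^{-(n+1)/2}$.

**Definition 2.1.** A mapping $T:\mathbb R^n\to\mathbb R^n$ is called

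- (a) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
- (b) *quasimonotone* if $\langle Tx,y-x\rangle$ and $\langle Ty,x-y\rangle$ are never both positive;
- (c) *pseudoaffine* if $T$ and $-T$ are pseudomonotone.

Monotone mappings are pseudomonotone, and pseudomonotone mappings are quasimonotone. Pseudomonotonicity is equivalent to

$$\operatorname{sgn}\langle Tx,y-x\rangle\le\operatorname{sgn}\langle Ty,y-x\rangle\quad\text{for all }x,y. \tag{2.1}$$

This property depends only on the direction of $T$, as do the solutions of a variational inequality. We therefore compare directions. Let $\angle(a,b)\in[0,\pi]$ be the angle between two vectors, with $\angle(0,0)=0$ and $\angle(a,0)=\angle(0,a)=\pi/2$ for $a\ne0$. Put

$$\operatorname{dist}(T,S)=\int\angle(Tx,Sx)\,d\mu(x).$$

We say that $T$ is *$\varepsilon$-far* from a class if $\operatorname{dist}(T,S)\ge\varepsilon$ for every $S$ in that class.

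**Definition 2.2.** A *procedure with $N$ evaluations* obtains the exact values of $T$ at no more than $N$ points, and then accepts or rejects. Each point may depend on random choices and on all earlier values. The procedure *distinguishes* one class from another if it accepts each member of the first, and rejects each member of the second, with probability at least $2/3$. We denote by $Q(n,\varepsilon)$ the least $N$ needed to distinguish the pseudomonotone mappings from those $\varepsilon$-far from them.

We use the following elementary properties of angles.

**Lemma 2.3.**

- (a) *If $v$ is standard Gaussian, then $\mathbb E|\operatorname{sgn}\langle a,v\rangle-\operatorname{sgn}\langle b,v\rangle|=\frac2\pi\angle(a,b)$. In particular, $\angle$ satisfies the triangle inequality.*
- (b) *If $\langle a,v\rangle>0\ge\langle b,v\rangle$, then $\angle(a,b)\ge\langle a,v\rangle/(|a||v|)$.*
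- (c) *If $b\neq0$, then $\angle(a,b)\le\pi|a-b|/|b|$. If $|a|,|b|\in\{0,1\}$, then $|a-b|\le\angle(a,b)\le\frac\pi2|a-b|$.*

**Lemma 2.4.** *Let $L>0$, and let $W$ be an $\mathbb R^k$-valued mapping on a subset of $\mathbb R^k$ with $\langle Wz-Wz',z-z'\rangle\ge L^{-1}|Wz-Wz'|^2$. Then $W$ has a monotone $L$-Lipschitz extension to $\mathbb R^k$.*

*Proof.* The inequality says that $I-(2/L)W$ is nonexpansive. By Kirszbraun's theorem [12], this mapping has a nonexpansive extension to $\mathbb R^k$. The corresponding extension of $W$ satisfies the same inequality. $\square$

**Lemma 2.5.** *Let $X\ne0$ be a matrix and let $p,q$ be independent standard Gaussian vectors. Then $\mathbb E|\langle Xp,q\rangle|\ge\frac2\pi\|X\|_{HS}$, and $\mathbb P(|Xp|\le t\|X\|_{HS})\le2t$ for $t>0$.*

*Proof.* Assume that the singular values $s_i$ of $X$ satisfy $\sum s_i^2=1$. Jensen's inequality gives $\mathbb E(\sum s_i^2p_i^2)^{1/2}\ge\sqrt{2/\pi}$, which proves the first assertion. The probability in the second is at most

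$$e\,\mathbb E e^{-|Xp|^2/t^2}=e\prod_i(1+2s_i^2/t^2)^{-1/2}\le 2t.\qquad\square$$

## 3. Main results

### 3.1. The lower bound

We fix the following parameters and terminology.

**Assumption 1:**

- (A1) The integer $d$ is sufficiently large, and $k=8d^2$, $R=36d^2$, $L=4kR^2$, $M=2^{k-10}$. A quantity is *polynomial* if it is at most $d^C$.
- (A2) The function $g:\mathbb R\to\mathbb R$ is odd, with $g(y)=\min\{R,y/(1-y)\}$ for $0\le y<1$ and $g(y)=R$ for $y\ge1$. We put $G(z)=(g(z_1),\dots,g(z_k))$.

A *face* of the cube $\{-1,1\}^k$ is obtained by fixing some coordinates. The other coordinates are *free*, and their number is the dimension of the face. For a vertex $\sigma$, we write $\sigma^P$ for the vertex obtained by changing the signs of the coordinates in $P$.

A *flag* is a pair $e=(\sigma,F)$, where $\sigma$ is a vertex and $F\subset\{1,\dots,k\}$ has $2d$ elements. The flag *claims* a face if that face contains $\sigma$ and all its free coordinates lie in $F$. Define $p_e\in\mathbb R^k$ by

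$$(p_e)_i=-\sigma_i\quad(i\in F),\qquad (p_e)_i=R\sigma_i\quad(i\notin F).$$

Finally, put $\theta=1-1/(6d)$. For $z\in\mathbb R^k$, let $\Phi(z)$ be the face that fixes coordinate $i$ to $\operatorname{sgn}z_i$ exactly when $|z_i|\ge\theta$.

**Lemma 3.1.** *For every flag $e=(\sigma,F)$ there are an open set $\Omega_e$ and a monotone $L$-Lipschitz mapping $W_e:\mathbb R^k\to\mathbb R^k$ such that $W_e(\sigma)=p_e$, $W_e=G$ outside $\Omega_e$, and $e$ claims $\Phi(z)$ for every $z\in\Omega_e$.*

*Proof.* Put $\Omega_e=\{z:\langle G(z)-p_e,z-\sigma\rangle<1\}$. This set contains $\sigma$. The function $g$ is nondecreasing and $L$-Lipschitz, and $|G(z)-p_e|^2\le L$. Hence Lemma 2.4 applies to the mapping that equals $G$ outside $\Omega_e$ and equals $p_e$ at $\sigma$. This gives $W_e$.

Let $z\in\Omega_e$ and $y_i=\sigma_iz_i$. Then $\langle G(z)-p_e,z-\sigma\rangle=\sum_i h_i$, where

$$h_i=(g(y_i)+1)(y_i-1)\ge-2\quad(i\in F),\qquad h_i=(R-g(y_i))(1-y_i)\ge0\quad(i\notin F).$$

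Thus $h_i<4d+1$ for every $i$. Note that $g(\theta)=6d-1$. If $i\in F$ and $y_i\le-\theta$, then $h_i\ge6d-2$. If $i\notin F$ and $y_i<\theta$, then $h_i\ge(R-6d)/(6d)=6d-1$. Both cases are impossible. Therefore $y_i>-\theta$ for all $i$, and $y_i\ge\theta$ for $i\notin F$. This says that $e$ claims $\Phi(z)$. $\square$

We fix one choice of $W_e$ for each flag. Following Yao's method [18], we now construct two random mappings that are hard to tell apart. The way flags compete for faces resembles unique sink orientations [17].

**Algorithm 3.1**

1. **Step 1.** Generate $M$ independent pairs of flags as follows. Choose a vertex $\sigma$ and a $d$-element set $P$ independently and uniformly. Choose independent uniform $2d$-element supersets $F,F'$ of $P$. The pair consists of $(\sigma,F)$ and $(\sigma^P,F')$. Flags are labelled by their pair and their position in it.
2. **Step 2.** Call a flag *blocked* if it claims a face that is also claimed by a flag of another pair.
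3. **Step 3.** Toss an independent fair coin for each pair. In **Case Y**, the coin selects exactly one of the two flags to be *active*. In **Case N**, it makes either both or neither active.
4. **Step 4.** Call a flag *used* if it is active and not blocked. Output
$$W=G+\sum_{e\text{ used}}(W_e-G).$$

Each flag is uniformly distributed. It therefore claims a given face of dimension $j$ with probability at most $2^{j-k}(2d/k)^j\le2^{-k}$. A fixed flag claims at most $(2d)^j/j!$ faces of dimension $j$. Since $k=8d^2$,

$$\mathbb P(\text{a uniform flag and a fixed flag claim a common face of dimension }j)\le\frac{2^{-k}}{j!}. \tag{3.1}$$

**Lemma 3.2.**

- (a) *In both cases, $|W(0)|$ and the Lipschitz constant of $W$ are polynomial.*
- (b) *In Case Y, $W$ is monotone.*
- (c) *In Case N, with probability at least $0.95$, there are at least $2^{k-13}$ disjoint pairs of vertices $\{\sigma,\sigma^P\}$ with $|P|=d$ such that*
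$$W_i(\sigma)=-\sigma_i\quad\text{and}\quad W_i(\sigma^P)=-\sigma^P_i\qquad(i\in P). \tag{3.2}$$

*Proof.* By Lemma 3.1, used flags from different pairs have disjoint sets $\Omega_e$. So at most two terms of the sum in Step 4 are nonzero at any point, and (a) follows.

In Case Y, the sets $\Omega_e$ of all used flags are disjoint. If $z,z'$ lie in the same one, then $W$ agrees with a monotone mapping at both points. Otherwise, by connectedness, $[z,z']$ contains a point $z''$ outside all of these sets. Then $W$ agrees with a monotone mapping on $\{z,z''\}$, and with one on $\{z'',z'\}$. Hence

$$\langle Wz,z'-z\rangle\le\langle Wz'',z'-z\rangle\le\langle Wz',z'-z\rangle,$$

which proves (b).

By (3.1), a given flag is blocked with probability at most $2M2^{-k}\sum_j1/j!<3/512$. By Markov's inequality, with probability at least $1-3/128$, at least $M/2$ pairs have no blocked flag. In Case N, at least $M/8$ of these are then active, with conditional probability $1-o(1)$. The vertex of a flag in such a pair, regarded as a face, is claimed by no other flag. Thus these vertices are distinct, and $W$ takes the value $p_e$ at the vertex of $e$. This proves (c). $\square$

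**Lemma 3.3.** *For procedures with at most $2^{d/10}$ evaluations of $W$, the acceptance probabilities in Cases Y and N differ by $o(1)$ as $d\to\infty$, uniformly over the procedure.*

*Proof.* A *face query* returns all the generated flags that claim a given face, with their labels. These flags are then called *revealed*. Put $s=\lfloor d/100\rfloor$.

We simulate an evaluation at $z$ by first querying $\Phi(z)$.

- If the answer is empty, or contains flags of two different pairs, we return $G(z)$.
- If the answer is a single flag $e$, we query all faces of dimension at most $s$ claimed by $e$. If a flag of another pair appears, or if $e$ is inactive, we return $G(z)$. Otherwise we return $W_e(z)$.

We stop the simulation as soon as both flags of some pair have been revealed. Call this event $B_1$. Since $\sum_{j\le s}\binom{2d}{j}\le2^{d/10}$, the simulation makes at most $K=2^{d/5+1}$ face queries.

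Call two distinct pairs *entangled* if a flag of one and a flag of the other claim a common face of dimension greater than $s$. Call a pair *touched* if one of its flags is revealed. Let $B_2$ be the event that some touched pair is entangled with another pair. By Lemma 3.1, all simulated values are correct outside $B_1\cup B_2$.

Before it stops, the simulation reads the activity of at most one flag in each pair. In both cases these activities are independent fair bits. So the stopped simulation has the same law in Cases Y and N. It remains to prove that $\mathbb P(B_1)+\mathbb P(B_2)=o(1)$ in each case. We condition on the coins and on the random choices of the procedure. The face queries are then a deterministic function of the earlier answers.

Let $X_\Phi$ be the number of flags claiming the face $\Phi$, and let $X=\max_\Phi X_\Phi$. Each pair contributes at most $2$ to $X_\Phi$, and contributes at all with probability at most $2^{1-k}$. Hence $\mathbb E\exp(X_\Phi)\le(1+2^{4-k})^M\le2$. There are $3^k$ faces, so

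$$\mathbb EX\le\log(2\cdot3^k)\le2k. \tag{3.3}$$

*Estimate of $B_1$.* Fix one flag $e=(\sigma,F)$ of a pair. For the other flag $e'=(\sigma^P,F')$, the set $P$ is then uniform among the $d$-element subsets of $F$. We claim that, for every face $\Phi$,

$$\mathbb P(e'\text{ claims }\Phi\mid e)\le\alpha:=(2d+1)2^{-d/2}. \tag{3.4}$$

If $\dim\Phi\le3d/2$, then $\sigma^P\in\Phi$ with probability at most $2^{3d/2}/\binom{2d}{d}\le\alpha$. If $\dim\Phi>3d/2$, then, given $P$, more than $d/2$ prescribed coordinates must belong to $F'\setminus P$. This has probability at most $(d/(k-d))^{d/2}\le\alpha$. Thus (3.4) holds.

Consider the modified run in which $e'$ is omitted from all answers. The actual and modified runs make the same queries up to and including the first query claimed by $e'$. Suppose that the actual run reveals both flags, and reveals $e$ no later than $e'$. Then the modified run reveals $e$ and makes a query claimed by $e'$.

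The modified run is determined by the flags other than $e'$. By (3.4), the event just described has probability at most

$$K\alpha\,\mathbb P(e\text{ is revealed in the modified run}).$$

Given the other flags, the two runs coincide with probability at least $1-K\alpha\ge1/2$. So the last expression is at most $2K\alpha\,\mathbb P(e\text{ is revealed in the actual run})$. The actual run reveals at most $KX$ flags. Summing over all labels and using (3.3), we obtain

$$\mathbb P(B_1)\le4kK^2\alpha\le Cd^3\,2^{-d/10}.$$

*Estimate of $B_2$.* If $B_2$ occurs, there are entangled pairs $i,j$ such that $i$ is touched and $j$ is not touched earlier than $i$. Then $i$ is also touched in the run from which pair $j$ is omitted. That run is independent of pair $j$, and it touches at most $2kK$ pairs on average. By (3.1), pair $j$ is entangled with a fixed pair with probability at most $4\cdot2^{-k}/s!$. Summing over $j$ gives

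$$\mathbb P(B_2)\le 8kK/s!=o(1).\qquad\square$$

The violations in (3.2) are located near finitely many points. The next lemma spreads them over a set whose measure is bounded below.

**Lemma 3.4.** *There is an absolute constant $C_1$ with the following property. For $n\ge d^{C_1}$, one can assign to each output $W$ of Algorithm 3.1 a $d^{C_1}$-Lipschitz mapping $T:\mathbb R^n\to\mathbb R^n$ so that:*

- (a) *a value of $T$ can be computed from at most one value of $W$;*
- (b) *if $W$ is monotone, then $T$ is monotone;*
- (c) *if the event in Lemma 3.2(c) occurs, there are a set $\mathcal X$ with $\mu(\mathcal X)\ge2^{-15}$ and a $\mu$-preserving involution $x\mapsto x^*$ of $\mathcal X$ such that, on $\mathcal X$,*
$$\langle Tx,x^*-x\rangle\ge d^{-C_1},\qquad |Tx|\le d^{C_1},\qquad|x^*-x|\le d^{C_1},\qquad|x^*|=|x|. \tag{3.5}$$

*Proof.* Let $m$ be a polynomial even integer, to be fixed below, and put $n_0=k+(k+1)m$. The mapping $T$ will depend only on the first $n_0$ coordinates, and its other components will vanish. Write these coordinates as

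$$x=(t,\xi_1,\dots,\xi_k,\zeta),\qquad t\in\mathbb R^k,\quad \xi_i,\zeta\in\mathbb R^m.$$

Let $J$ be a skew-symmetric orthogonal $m\times m$ matrix and let $\lambda=1/(2k)$. Define

$$a_i=(I+\lambda t_iJ)^{-1}\xi_i,\qquad A=(a_1,\dots,a_k,\zeta),\qquad q(x)=\frac{|t|^2}{4k}+\frac{|\xi|^2+|\zeta|^2}{4n_0}.$$

Note that $|\xi_i|^2=(1+\lambda^2t_i^2)|a_i|^2$. On $\{q\le3\}$ we have $|t|\le k$ and $|A|^2\le12n_0$.

*A twisted monotone mapping.* Put

$$V(x)=\big((\lambda^2t_i|a_i|^2)_{i\le k},\ (a_i-\lambda t_iJa_i)_{i\le k},\ \zeta\big).$$

The contribution of the index $i$ to $\langle Vx-Vx',x-x'\rangle$ is

$$\lambda^2(t_i-t_i')(t_i|a_i|^2-t_i'|a_i'|^2)+|a_i-a_i'|^2-\lambda^2|t_ia_i-t_i'a_i'|^2=(1-\lambda^2t_it_i')|a_i-a_i'|^2.$$

Consequently,

$$\langle Vx-Vx',x-x'\rangle\ge\tfrac34|A-A'|^2\qquad\text{on }\{q\le3\}. \tag{3.6}$$

If $A=A'$, then $\xi_i'-\xi_i=\lambda(t_i'-t_i)Ja_i$. Substituting this gives

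$$\langle Vx,x'-x\rangle=0\qquad\text{whenever }A=A'. \tag{3.7}$$

*Insertion of $W$.* Define $r_i(A)>0$ by letting $r_i^2$ be the point of $[k^{-4},k^2]$ nearest to

$$\lambda^{-2}\left(\frac{|\zeta|^2}{\max\{|a_i|^2,1\}}-1\right).$$

Put $z_i=t_i/r_i$ and $U_i(t,A)=(W_i(z)+z_i/2)/r_i$. By Lemma 3.2(a), there is a polynomial $\Lambda$, independent of $W$, that bounds both $|U|$ and the Lipschitz constant of $U$ on $\{|t|\le k,\ |A|^2\le12n_0\}$. Set

$$\kappa=\frac1{2k^2},\qquad\eta=\frac\kappa{\Lambda^2},\qquad T_0=V+\eta\,(U,0,0).$$

Suppose that $W$ is monotone. Then $\langle U(t,A)-U(t',A),t-t'\rangle\ge\kappa|t-t'|^2$. By (3.6), on $\{q\le3\}$ we get

$$\langle T_0x-T_0x',x-x'\rangle\ge\tfrac34|A-A'|^2+\eta\kappa|t-t'|^2-\eta\Lambda|A-A'||t-t'|\ge0.$$

*Extension to the whole space.* Let $\varphi$ equal $0$ on $(-\infty,1]$, equal $1$ on $[2,\infty)$, and be affine in between. The mapping $(1-\varphi(q-1))T_0$ vanishes outside $\{q\le3\}$. Its Lipschitz constant has a polynomial bound $\Lambda'$ independent of $W$. Define

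$$T=(1-\varphi(q-1))\,T_0+2n_0\Lambda'\varphi(q)\nabla q.$$

This mapping has a polynomial Lipschitz constant, satisfies (a), and equals $T_0$ on $\{q\le1\}$.

The second summand is the gradient of a convex function. On $\{q>2\}$ its derivative is at least $\Lambda'I$ in the first $n_0$ coordinates. On $\{q<2\}$ the first summand equals $T_0$. Thus, if $W$ is monotone, the symmetric part of $DT$ is positive semidefinite almost everywhere. Mollification then shows that $T$ is monotone, which proves (b).

*The violating pairs.* Let $\mathcal G$ be the set on which $q\le1$ and, for every $i$,

$$|t_i|\ge k^{-2},\qquad|a_i|\ge1,\qquad\big||\zeta|^2/|\xi_i|^2-1\big|\le m^{-1/3}.$$

Take $m\ge k^6$. Under a centered Gaussian law with covariance $\rho^2I$, where $1/2\le\rho\le1$, the set $\mathcal G$ has probability $1-o(1)$. Indeed, some $|t_i|$ is below $k^{-2}$ with probability at most $2/k$, and the other conditions follow from Chebyshev's inequality. The Cauchy law is a mixture of isotropic Gaussian laws that gives weight more than $1/4$ to this range of $\rho$. Hence $\mu(\mathcal G)\ge1/8$ for both choices of $\mu$.

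On $\mathcal G$ we have $|r_i^2-t_i^2|\le Ck^2m^{-1/3}$. Therefore, with $\sigma=(\operatorname{sgn}t_i)_i$,

$$|z-\sigma|\le Ck^7m^{-1/3}. \tag{3.8}$$

For a set $P$, let $x^P$ be obtained by changing the signs of $t_i$, $i\in P$, while keeping $A$ and the last $n-n_0$ coordinates fixed. For fixed $t$, this acts on $\xi_i$, $i\in P$, by the orthogonal matrix $(I-\lambda t_iJ)(I+\lambda t_iJ)^{-1}$. So $x\mapsto x^P$ preserves the norm, Lebesgue measure, $\mu$ and $\mathcal G$. In particular, $\sigma$ is uniformly distributed on $\mathcal G$.

Let $\mathcal X$ consist of those $x\in\mathcal G$ whose sign vector belongs to one of the pairs $\{\sigma,\sigma^P\}$ in Lemma 3.2(c), and put $x^*=x^P$. This is a $\mu$-preserving involution of $\mathcal X$, and $\mu(\mathcal X)\ge2^{-12}\mu(\mathcal G)\ge2^{-15}$. By (3.7),

$$\langle Tx,x^*-x\rangle=-2\eta\sum_{i\in P}z_i\big(W_i(z)+z_i/2\big).$$

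By (3.2), the right side equals $\eta d$ at $z=\sigma$. By Lemma 3.2(a) and (3.8), it differs from this value by at most $\eta d^Cm^{-1/3}$, where $C$ does not depend on $m$. We fix a polynomial $m$ for which $d^Cm^{-1/3}\le1$. Then $\langle Tx,x^*-x\rangle\ge\eta$. Since $n_0$, $1/\eta$, $|Tx|$ and $|x^*-x|$ are polynomial, (c) holds for a suitable $C_1$. $\square$

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following holds for both choices of $\mu$, whenever $\min\{n,1/\varepsilon\}\ge C$. Every procedure that distinguishes Lipschitz monotone mappings from Lipschitz mappings that are $\varepsilon$-far from the quasimonotone mappings needs at least*

$$\exp\big(\min\{n,1/\varepsilon\}^c\big)$$

*evaluations. In particular, this number is a lower bound for $Q(n,\varepsilon)$.*

*Proof.* Suppose that (3.5) holds and that $S$ is quasimonotone. For $x\in\mathcal X$, at least one of $\langle Sx,x^*-x\rangle$ and $\langle Sx^*,x-x^*\rangle$ is nonpositive. By Lemma 2.3(b),

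$$\angle(Tx,Sx)+\angle(Tx^*,Sx^*)\ge d^{-3C_1}.$$

Integration over $\mathcal X$ gives $\operatorname{dist}(T,S)\ge2^{-16}d^{-3C_1}\ge d^{-4C_1}$.

Choose $d=\lfloor\min\{n,1/\varepsilon\}^{1/(4C_1)}\rfloor$ and apply the procedure to the mapping of Lemma 3.4. By Lemma 3.2, it accepts with probability at least $2/3$ in Case Y, and with probability at most $1/3+0.05$ in Case N. By Lemmas 3.4(a) and 3.3, it needs more than $2^{d/10}$ evaluations. $\square$

### 3.2. An upper bound

The direction of a pseudomonotone mapping has some regularity on average, even if the mapping is discontinuous.

**Lemma 3.6.** *If $T$ is pseudomonotone, then $\int\angle(T(x+h),Tx)\,d\mu(x)\le Cn^{3/2}|h|^{1/2}$ for every $h\in\mathbb R^n$.*

*Proof.* We may assume that $0<|h|\le1$. The gradient of the density of $\mu$ has $L^1$ norm at most $n$. Hence, for bounded $\psi$ and $w\in\mathbb R^n$,

$$\Big|\int\big(\psi(x+w)-\psi(x)\big)\,d\mu\Big|\le n|w|\sup|\psi|. \tag{3.9}$$

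Put $s_w(x)=\operatorname{sgn}\langle Tx,w\rangle$. By (2.1), $s_w(x+w)\ge s_w(x)$. Thus (3.9) gives $\int|s_w(x+w)-s_w(x)|\,d\mu\le n|w|$.

Now let $w$ be centered Gaussian with covariance $|h|I$. For each fixed $x$ we have $\mathbb E|s_w(x)-s_{w-h}(x)|\le|h|^{1/2}$. Compare consecutive terms of the chain

$$s_w(x),\quad s_w(x+w),\quad s_{w-h}(x+w),\quad s_{w-h}(x+h),\quad s_w(x+h),$$

using (3.9) to remove translations. This yields

$$\mathbb E\int|s_w(x)-s_w(x+h)|\,d\mu\le C\big(|h|^{1/2}+n\,\mathbb E|w|+n|h|\big)\le Cn^{3/2}|h|^{1/2}.$$

Lemma 2.3(a) completes the proof. $\square$

**Theorem 3.7.** *For $n\ge2$ and $0<\varepsilon\le1/2$, we have $Q(n,\varepsilon)\le(n/\varepsilon)^{Cn}$. Independent samples from $\mu$ suffice.*

*Proof.* We use the principle of testing by learning [9]. Put $u_T=T/|T|$, with value $0$ at the zeros of $T$. Let $S$ be pseudomonotone and let $v$ be standard Gaussian. The mapping $x\mapsto\mathbb Eu_S(x+rv)$ is $(1/r)$-Lipschitz. By Lemma 3.6, it is within $Cn^2r^{1/2}$ of $u_S$ in $L^1(\mu)$. Take $r=c\varepsilon^2/n^4$.

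A centered cube of side $Cn/\varepsilon$ carries all but $\varepsilon/100$ of $\mu$. Divide it into cubes of diameter at most $\varepsilon r/100$. Consider the mappings that vanish outside the large cube and, on each small cube, take a constant value from a fixed $(\varepsilon/100)$-net of the unit ball. They form a family $\mathcal N$ with $\log|\mathcal N|\le(n/\varepsilon)^{Cn}$. Each $u_S$, with $S$ pseudomonotone, is within $\varepsilon/10$ of a member of $\mathcal N$ in $L^1(\mu)$. Discard the members that are not this close to any such $u_S$.

By Hoeffding's inequality, $C\varepsilon^{-2}\log(6|\mathcal N|)$ samples estimate all the distances $\|u_T-\psi\|_{L^1(\mu)}$, $\psi\in\mathcal N$, to within $\varepsilon/10$, with probability at least $2/3$. Accept if some estimate is at most $\varepsilon/5$.

Suppose that the estimates have this accuracy. Then a pseudomonotone $T$ is accepted. If $T$ is accepted, then $\|u_T-u_S\|_{L^1(\mu)}\le2\varepsilon/5$ for some pseudomonotone $S$, and Lemma 2.3(c) gives $\operatorname{dist}(T,S)<\varepsilon$. $\square$

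### 3.3. A dimension-free test for pseudoaffine mappings

In this subsection $\mu$ is the Cauchy law. We say that a pair $p,q\in\mathbb R^{n+1}$ *passes* if equality holds in (2.1) for $x=x(p)$ and $y=x(q)$. Otherwise it *fails*.

**Algorithm 3.2**

1. **Step 1.** Draw independently two standard Gaussian vectors $p,q\in\mathbb R^{n+1}$ and a uniform angle $\vartheta\in[0,2\pi)$.
2. **Step 2.** Put $r=p\cos\vartheta+q\sin\vartheta$. Reject if $(p,r)$ fails.

Let $\delta$ be the rejection probability. The pairs $(p,r)$ and $(q,r)$ have the same law. The points $x(p),x(q),x(r)$ are almost surely distinct and collinear, so $(p,q)$ passes whenever both of these pairs do. Hence

$$\mathbb P\big((p,q)\text{ fails}\big)\le2\delta. \tag{3.10}$$

In the next two lemmas we assume that $T$ has no zeros. Let $u(p)$ be the unit vector in the direction of $(-\langle Tx,p'\rangle,\ p_0Tx)$, where $x=x(p)$, and write $u_p(q)=\langle u(p),q\rangle$. This number is a positive multiple of $p_0q_0\langle Tx,y-x\rangle$. Thus $u_p(p)=0$, and $(p,q)$ passes exactly when $\operatorname{sgn}u_p(q)=-\operatorname{sgn}u_q(p)$. Put

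$$D(p,q,s)=u_p(q)u_q(s)u_s(p)+u_q(p)u_s(q)u_p(s).$$

The equation $D=0$ expresses the concurrency of three lines, as does Fishburn's symmetry axiom [8]. A similar three-line argument for the eikonal equation is due to Jabin *et al.* [11], and was made quantitative by Lamy and Marconi [14].

**Lemma 3.8.** *For independent standard Gaussian arguments, $\|D\|_{L^{3/2}}\le C\sqrt\delta$.*

*Proof.* For such arguments $p_1,p_2,p_3$, the matrix $(u_{p_i}(p_j))$ has determinant $D$. Let $B=(b_{ij})$ be obtained by normalizing its rows, and put $\Delta=\det B\in[-1,1]$. Each original row has the length of a standard Gaussian vector in $\mathbb R^2$. By Hölder's inequality, it suffices to show that $\mathbb E\Delta^2\le C\delta$.

Let $v$ be independent and uniform on the unit sphere of $\mathbb R^3$, and put $r=\sum v_ip_i$. The angle $\arccos v_i$ has density at most $1/2$ on $[0,\pi]$. Hence each pair $(p_i,r)$ fails with probability at most $\pi\delta/2$. Since $\sum_iv_iu_r(p_i)=u_r(r)=0$, one of these pairs must fail whenever the three numbers $v_i(Bv)_i$ have the same nonzero sign.

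Suppose that all pairs $(p_i,p_j)$ pass and that $\Delta\ne0$. Almost surely $b_{ij}b_{ji}<0$ for $i\ne j$. Conjugating $B$ by a diagonal sign matrix does not change the probability of the sign event above. We may therefore assume that $b_{12},b_{23},b_{31}$ have the same sign. Then all entries of $\operatorname{adj}B$ are positive. Its columns are cross products of unit vectors, and its determinant is $\Delta^2$.

On the open cone spanned by these columns, and on its negative, every $v_i(Bv)_i$ has the sign of $\Delta$. Each of the two cones meets the unit ball in volume at least $\Delta^2/6$. So $v$ lies in one of them with probability at least $\Delta^2/(4\pi)$. Together with (3.10), this gives $\mathbb E\Delta^2\le(6\pi^2+6)\delta$. $\square$

**Lemma 3.9.** *If $\delta$ is sufficiently small, there is a square integrable function $\omega$ of $p$ with $\mathbb E|\omega|\ge c$ and $\mathbb P(\omega\le0)\le C\delta$, such that*

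$$H(p,q):=\omega(p)u_p(q)+\omega(q)u_q(p)\quad\text{satisfies}\quad\|H\|_{L^{4/3}}\le C\sqrt\delta.$$

*Proof.* Take further independent standard Gaussian vectors $s_1,\dots,s_{100}$. Let $\mathcal D$ be the sum of $|D|$ over all triples of distinct vectors among $p,q,s_1,\dots,s_{100}$. With $a,b$ ranging over these vectors, put

$$Y=1+\max_{a\ne b}|u_a(b)|+\frac1{\max_j|u_p(s_j)|}+\frac1{\max_j|u_q(s_j)|}+\frac1{\max_j|u_p(s_j)u_q(s_j)|}.$$

For $0<t<1$, each denominator is below $t$ with probability at most $(2\sqrt t)^{100}$. Hence $\|Y\|_{L^{48}}\le C$. By Lemma 3.8, (3.10) and Markov's inequality, we can fix the $s_j$ so that:

- as functions of $(p,q)$, $\|Y\|_{L^{48}}\le C$ and $\|\mathcal D\|_{L^{3/2}}\le C\sqrt\delta$;
- for $i\ne j$, the pair $(s_i,s_j)$ passes and $c\le|u_{s_i}(s_j)|\le C$;
- all pairs $(p,s_j)$ pass, except on a set of $p$ of measure at most $C\delta$.

Set $\omega(s_1)=1$, and define $\omega(s_i)$ for $i>1$ by $H(s_i,s_1)=0$. These values lie in $[c,C]$. For any other $p$, let $i(p)$ be the first index maximizing $|u_p(s_i)|$, and define $\omega(p)$ almost everywhere by $H(p,s_{i(p)})=0$. Then $\mathbb P(\omega\le0)\le C\delta$ and

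$$cY^{-1}\min_i|u_{s_i}(p)|\le|\omega(p)|\le CY^2.$$

Thus $\omega\in L^2$ and $\mathbb E|\omega|\ge c$. Expansion gives the identity

$$H(p,q)u_p(s)u_q(s)=H(p,s)u_p(q)u_q(s)+H(q,s)u_q(p)u_p(s)-\omega(s)D(p,q,s).$$

We apply it three times.

1. The triple $(s_i,s_j,s_1)$ gives $|H(s_i,s_j)|\le C\mathcal D$.
2. The triple $(p,s_j,s_{i(p)})$ then gives $|H(p,s_j)|\le CY\mathcal D$, and likewise for $q$.
3. The triple $(p,q,s_j)$, with $j$ maximizing $|u_p(s_j)u_q(s_j)|$, gives $|H(p,q)|\le CY^4\mathcal D$.

When a triple in the first two applications has a repeated entry, the relevant value of $H$ is zero. Hölder's inequality, with $\frac34=\frac4{48}+\frac23$, finishes the proof. $\square$

**Theorem 3.10.** *Let $\mu$ be the Cauchy law, and suppose that Algorithm 3.2 rejects a Borel mapping $T$ with probability $\delta$. Then there are a skew-symmetric matrix $Z$ and a vector $b$ such that $Sx=Zx+b$ satisfies*

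$$\operatorname{dist}(T,S)\le C\delta^{1/4},$$

*where $C$ does not depend on $n$. Consequently, $O(\varepsilon^{-4})$ evaluations distinguish the pseudoaffine mappings from those $\varepsilon$-far from them.*

*Proof.* We may assume that $\delta$ is small. Let $\beta=\mu\{T=0\}$. An independent pair almost surely fails when $T$ vanishes at exactly one of its two points. So $\beta(1-\beta)\le2\delta$ by (3.10). If $\beta\ge1/2$, take $S=0$. Otherwise $\beta\le4\delta$, and we replace the zero values of $T$ by a fixed nonzero vector. This changes distances and the rejection probability by at most $C\delta$.

Put $w(p)=\omega(p)u(p)$, with $\omega$ from Lemma 3.9, and define a matrix $X$ by $Xp=-\mathbb E_q[\langle w(q),p\rangle q]$. Then $w(p)-Xp=\mathbb E_q[H(p,q)q]$. Pairing with a unit vector and applying Hölder's inequality gives $|w(p)-Xp|\le C\|H(p,\cdot)\|_{L^{4/3}}$. Hence $\mathbb E|w(p)-Xp|\le C\sqrt\delta$.

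Since $H(p,q)=\langle w(p),q\rangle+\langle w(q),p\rangle$, it follows that $\mathbb E|\langle(X+X^{\mathsf T})p,q\rangle|\le C\sqrt\delta$. By Lemma 2.5, $\|X+X^{\mathsf T}\|_{HS}\le C\sqrt\delta$. Therefore the skew part

$$X_0=\tfrac12(X-X^{\mathsf T})=\begin{pmatrix}0&-b^{\mathsf T}\\ b&Z\end{pmatrix}$$

satisfies $\mathbb E|w(p)-X_0p|\le C\sqrt\delta$. Moreover, $\|X_0\|_{HS}\ge\mathbb E|\omega|-C\sqrt\delta\ge c$.

Let $X_1$ consist of the last $n$ rows of $X_0$. Then $\|X_1\|_{HS}^2\ge\frac12\|X_0\|_{HS}^2$ and $X_1p=p_0Sx$. When $\omega(p)>0$, the last $n$ coordinates of $w(p)$ form a positive multiple of $p_0Tx$. We split according to whether $|X_1p|\le t$. Lemmas 2.3(c) and 2.5 give, for every $t>0$,

$$\operatorname{dist}(T,S)\le C\big(\delta+t+\sqrt\delta/t\big).$$

Optimizing in $t$ proves the estimate.

The mapping $S$ is pseudoaffine, and pseudoaffine mappings are never rejected. Repeating Algorithm 3.2 independently $O(\varepsilon^{-4})$ times therefore gives the last assertion. $\square$

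## 4. Applications

We apply the lower bound to other common hypotheses of convergence theorems. Throughout this section, $\min\{n,1/\varepsilon\}$ is sufficiently large and $\mu$ is either of the two laws.

### 4.1. Hypotheses for variational inequality problems

**Corollary 4.1.** *Let $\mathcal P$ be a class of quasimonotone mappings of $\mathbb R^n$ that contains all Lipschitz monotone mappings. Distinguishing $\mathcal P$ from the mappings $\varepsilon$-far from $\mathcal P$ requires $\exp(\min\{n,1/\varepsilon\}^c)$ evaluations.*

This is immediate from Theorem 3.5. It covers monotone, maximal monotone and quasimonotone mappings. It also covers the uniformly continuous, sequentially weakly continuous pseudomonotone mappings in condition (A4) of [5]. Thus the standing hypothesis of that paper has no polynomial test, even in Euclidean spaces.

### 4.2. Hypotheses for fixed point problems

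**Corollary 4.2.** *Distinguishing strict contractions of $\mathbb R^n$ from Lipschitz mappings $N$ with $\int|N-N'|\,d\mu\ge\varepsilon$ for every nonexpansive $N'$ requires $\exp(\min\{n,1/\varepsilon\}^c)$ evaluations.*

*Proof.* Take $T$ from Lemma 3.4 and put

$$\nu=d^{-3C_1},\qquad\beta=\nu/(2d^{C_1})^2,\qquad N=I-\beta(T+\nu I).$$

In Case Y, $|Nx-Ny|^2\le(1-\beta\nu)|x-y|^2$, so $N$ is a strict contraction.

Suppose that (3.5) holds. Since $|x^*|=|x|$, we have $\langle x,x^*-x\rangle=-\frac12|x^*-x|^2$. Hence $\langle x-Nx,x^*-x\rangle\ge\frac12\beta d^{-C_1}$ on $\mathcal X$. Add this inequality at $x$ and at $x^*$, and use the monotonicity of $I-N'$. This gives

$$|Nx-N'x|+|Nx^*-N'x^*|\ge\beta d^{-2C_1}.$$

Therefore $\int|N-N'|\,d\mu\ge d^{-C}$, and we conclude as in Theorem 3.5. $\square$

For comparison, the Lipschitz property of integer-valued functions on the discrete cube has a polynomial test [10].

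## 5. Examples

**Example 5.1.** The mapping of [16] and its corrected version in [5] are the cases $\rho=0$ and $\rho=1$ of

$$T(x,y)=\big(\rho+x^2+(y-1)^2\big)(1+y,\,-x).$$

Algorithm 3.2 rejects both with probability zero, and both are at distance zero from the skew affine mapping $(1+y,-x)$. Sampling therefore reaches the correct approximate conclusion here, although it misses the zero at $(0,1)$ when $\rho=0$.

**Example 5.2.** A plain random search for violating pairs fails even at fixed accuracy. Let $n=3m$ and $T(a,b)=(a,-b)$, where $a\in\mathbb R^{2m}$ and $b\in\mathbb R^m$.

For $x=(a,b)$ and $x^*=(a,-b)$, both $\langle Tx,x^*-x\rangle$ and $\langle Tx^*,x-x^*\rangle$ equal $2|b|^2$. By Lemma 2.3(b), every quasimonotone $S$ satisfies

$$\operatorname{dist}(T,S)\ge\frac12\int\frac{|b|^2}{|x|^2}\,d\mu=\frac16.$$

On the other hand, a violation of (2.1) requires $\langle T(y-x),y-x\rangle<0$. Under any rotation invariant law of the pair $(x,y)$, chi-square tail bounds show that this has probability at most $e^{-cn}$.

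## 6. Conclusion

We have shown that the doubt expressed by Boikanyo and Zegeye is justified in a strong form. Under the Gaussian or Cauchy law, no procedure based on evaluations tests pseudomonotonicity at a cost polynomial in the dimension and the inverse accuracy. The same holds for monotonicity and nonexpansiveness. Under the Cauchy law, pseudoaffine mappings do admit a test whose number of evaluations is independent of the dimension.

The exponent $c$ in (1.1) is small, and the two bounds there do not match. We have not proved a superpolynomial lower bound in $n$ for fixed $\varepsilon$. Our hard mappings are not gradients, so the lower bound does not apply to testing the convexity of functions.
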